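# Prediction with Graphical Causal Models: A Short Proof of the Observability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spirtes, Glymour, Scheines, Meek, Fienberg and Slate showed that, under the Markov and Manipulation Conditions and positivity, observing X = x and forcing X = x give Y the same distribution conditional on **Z**, provided no path that d-connects X and Y relative to **Z** is into X. This note proves their theorem in three short steps, directly from the factorization of the joint density. The proof uses no theorem about d-separation, no auxiliary probability model and no lemma on joining paths. It applies to finite directed acyclic graphs whose variables are discrete or have a joint density, and **Z** may contain effects of X. In place of positivity it requires only that the two conditional distributions be defined.

&nbsp;

A school district knows how children with a given pre-test score fared in a reading program, and wants to know how such children would fare if everyone were enrolled. A hospital knows the recovery rate of patients of a given age who took a drug, and wants the rate it would see if the drug were given to all. The observed figure need not be the one wanted, since whatever led to the treatment may also bear on the outcome. When the two agree, Pratt and Schlaifer (1988), building on Rubin (1977), call the law relating treatment and outcome observable with concomitants.

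Spirtes, Glymour, Scheines, Meek, Fienberg and Slate (1999, Theorem 3) found a sufficient condition for agreement that can be read from a causal graph. My aim is to give their theorem an elementary proof. Once the treatment and the concomitants are held fixed, the joint density breaks into two factors. The outcome occurs only in the first, the manipulation alters only the second, and the second cancels on conditioning. The Appendix contains the whole argument, which depends only on section 3.

## 2. Pearl's Rule and Darwiche's Test

Spirtes et al. begin with a formula for a conditional probability in terms of two sets of vertices, the "informative variables" and the conditioning variables with an informative parent. The formula is their Lemma 1, stated without proof. They then show, by cases on how various paths intersect, that the manipulation changes neither set.

The theorem is now usually met as a case of the second rule of Pearl's (1995) calculus. The shortest derivations I know introduce an auxiliary model. One may add a variable that switches the manipulation on and off (Pearl, 1993), or split the treatment into a random half and a fixed half (Malinsky, Shpitser and Richardson, 2019, Proposition 8). One relates this model to the observed and manipulated distributions, turns the hypothesis into a d-separation in its graph, and cites the theorem that d-separation implies conditional independence. These derivations take only a few lines, but the cited theorem carries the difficulty.

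That theorem is commonly proved by reducing d-separation to ordinary separation. Lauritzen, Dawid, Larsen and Leimer (1990) use the moral graph of an ancestral set. Darwiche (2009, chapter 4) prunes instead: he repeatedly deletes childless vertices not mentioned in the query, erases the edges out of the conditioning set, and asks whether X and Y are still connected. Fritz and Klingler (2023) and Di Guardia, Ehrhard, Evrard and Faggian (2026, Theorem 7.1) derive conditional independence from disconnection of this kind.

The delicate point is that a path which survives pruning need not be d-connecting. Suppose **Z** is empty and the graph consists of the path

X ← A → K ← B → Y

together with an edge K → Y. Nothing is pruned, yet the path displayed is blocked at K and must be diverted along K → Y. In a larger graph the diversions may run into the path or into one another. Forré and Mooij (2017) control them by minimizing the number of moralizing edges. Richardson (1996, Lemma 11), whose argument is the closest to mine, selects two extreme colliders, diverts one toward each endpoint, and applies a separate lemma to join the three pieces.

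I borrow Darwiche's pruning, whose first operation is Shachter's (1986) removal of barren nodes, and the three-piece shape found in Richardson's argument. Cancelling factors from a conditional causal effect is also an established technique (Tian, 2004). The simplification lies in two changes.

First, each vertex other than X, Y and the members of **Z** is assigned a single outgoing edge *before* any path is chosen. This divides the vertices into disjoint trees. A shortest path from the tree of X to the tree of Y, extended within those trees, is already d-connecting, and its pieces cannot overlap.

Second, the edges out of X are erased along with those out of **Z**. The observed and manipulated densities can then be compared directly, with no auxiliary model and no intermediate independence statement.

## 3. Graphs and Manipulated Distributions

Let G be a finite directed acyclic graph whose vertices are random variables, and write $\pi_V$ for the parents of V. Each vertex counts as its own descendant. A *path* is a sequence of distinct vertices, consecutive ones being joined by an edge in either direction. An interior vertex is a *collider* if both of its edges on the path point toward it, and a *non-collider* otherwise. A path is *into* its endpoint X if its edge at X points toward X.

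Throughout, X and Y are distinct vertices outside the set **Z**. A path between them *d-connects* them relative to **Z** if each of its colliders has a descendant in **Z** and none of its non-colliders belongs to **Z**.

The notation is that of discrete variables. For a density with respect to a product of σ-finite measures, read the sums as integrals. All terms are nonnegative, so Tonelli's theorem justifies each rearrangement.

**Markov Condition:** Given its parents, each variable is independent of its remaining non-descendants.

By the chain rule, applied in an order that puts parents before children, the joint density is then $\prod_V P(V\mid\pi_V)$. Fix versions of these factors, each summing to 1 over V for every value of $\pi_V$.

**Manipulation Condition:** Forcing a distribution on X substitutes that distribution for the factor $P(X\mid\pi_X)$ and leaves the other factors as they were.

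Write $P_x$ for the density of the other variables when X is forced to equal x. Then

$$P(x,y,\mathbf z)=\sum\ \prod_{V}P(V\mid\pi_V),\tag{I}$$

$$P_x(y,\mathbf z)=\sum\ \prod_{V\ne X}P(V\mid\pi_V),\tag{II}$$

where X, Y and **Z** are set to x, y and **z**, and the sums run over the values of all remaining variables. If a distribution is forced on X rather than a single value, conditioning on X = x again gives (II), so that case needs no separate treatment.

Dividing (I) and (II) by their sums over y gives $P(y\mid x,\mathbf z)$ and $P_x(y\mid\mathbf z)$. Each is *defined* when its divisor is positive and finite. If all the factors are positive, as Spirtes et al. assume, both are defined for every x and **z** in the discrete case, and for almost every x and **z** in general.

## 4. Observability with Concomitants

**Theorem 1** (Spirtes et al.): Assume the Markov and Manipulation Conditions in the setting of section 3. If no path that d-connects X and Y relative to **Z** is into X, then

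$$P(y\mid x,\mathbf z)=P_x(y\mid\mathbf z)$$

for all y, at every x and **z** for which both sides are defined.

This contains their Theorem 3 both as stated in their text, with positivity, and as restated in their Appendix, with Faithfulness. Taking **Z** empty gives the sufficiency part of their Theorem 2. Their informal remark that the condition is "almost necessary" is not part of Theorem 3, and I do not take it up.

### 4.1 An Example

Let X be a reading program and Y a post-test. Unmeasured ability U affects Y and a pre-test $Z_1$. Placement in the program depends on the pre-test and on unmeasured parental interest M. Attendance $Z_2$ depends on M and on the program. The program and attendance both affect Y, and Y affects a later prize D.

Take $\mathbf Z=\{Z_1,Z_2\}$. The two paths from Y into X have $Z_1$ and $Z_2$, respectively, as non-colliders, so the theorem applies. Delete D and erase the edges out of X, $Z_1$ and $Z_2$. Two pieces remain:

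$$Z_1\leftarrow U\rightarrow Y\qquad\qquad X\leftarrow M\rightarrow Z_2$$

Formula (I) splits in the same way:

$$\Big[\sum_u P(u)\,P(z_1\mid u)\,P(y\mid u,x,z_2)\Big]\ \Big[\sum_m P(m)\,P(x\mid z_1,m)\,P(z_2\mid x,m)\Big].$$

Forcing X = x strikes $P(x\mid z_1,m)$ from the second bracket. That bracket does not contain y, so it cancels on conditioning, with or without this factor. The proof shows that the hypothesis of Theorem 1 always produces such a split.

### 4.2 Sets of Variables

The argument applies equally to several treatments and outcomes. When a set **X** is forced, (II) omits the factor of each of its members. The result is Pearl's second rule with no background intervention.

**Theorem 2** (Pearl): In the same setting, let **X**, **Y** and **Z** be disjoint sets. Suppose that, in the graph obtained from G by erasing the edges out of **X**, no path d-connects a member of **X** and a member of **Y** relative to **Z**. Then $P(\mathbf y\mid\mathbf x,\mathbf z)=P_{\mathbf x}(\mathbf y\mid\mathbf z)$ wherever both sides are defined.

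## 5. Conclusion

The observability theorem needs one marginalization, one shortest path and one cancellation. The derivations through Pearl's rule described in section 2 first need the theorem that d-separation implies independence, and then add a reduction to it. The present proof drops the reduction, and it shortens the path argument on which that theorem rests. As the remark ending the Appendix shows, its three steps prove that theorem as well.

## References

Darwiche, A. 2009. *Modeling and Reasoning with Bayesian Networks.* Cambridge University Press.

Di Guardia, R., Ehrhard, T., Evrard, J. and Faggian, C. 2026. Bayesian networks and proof-nets: the proof-theory of Bayesian inference. arXiv:2602.04045.

Forré, P. and Mooij, J. 2017. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

Fritz, T. and Klingler, A. 2023. The d-separation criterion in categorical probability. *Journal of Machine Learning Research*, 24. arXiv:2207.05740.

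Lauritzen, S., Dawid, A., Larsen, B. and Leimer, H. 1990. Independence properties of directed Markov fields. *Networks*, 20, 491-505.

Malinsky, D., Shpitser, I. and Richardson, T. 2019. A potential outcomes calculus for identifying conditional path-specific effects. *Proceedings of Machine Learning Research*, 89. arXiv:1903.03662.

Pearl, J. 1993. Comment: graphical models, causality and intervention. *Statistical Science*, 8, 266-269.

Pearl, J. 1995. Causal diagrams for empirical research. *Biometrika*, 82, 669-710.

Pratt, J. and Schlaifer, R. 1988. On the interpretation and observation of laws. *Journal of Econometrics*, 39, 23-52.

Richardson, T. 1996. A discovery algorithm for directed cyclic graphs. *Proceedings of the Conference on Uncertainty in Artificial Intelligence.* arXiv:1302.3599.

Rubin, D. 1977. Assignment to treatment group on the basis of a covariate. *Journal of Educational Statistics*, 2, 1-26.

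Shachter, R. 1986. Evaluating influence diagrams. *Operations Research*, 34, 871-882.

Spirtes, P., Glymour, C., Scheines, R., Meek, C., Fienberg, S. and Slate, E. 1999. Prediction and experimental design with graphical causal models. In Glymour, C. and Cooper, G. (eds.), *Computation, Causation, and Discovery.* AAAI Press and MIT Press. Theorem and lemma numbers cited here are those of the earlier manuscript.

Tian, J. 2004. Identifying conditional causal effects. *Proceedings of the Conference on Uncertainty in Artificial Intelligence.* arXiv:1207.4161.

## Appendix

**Theorem 1:** Let P and $P_x$ be given by (I) and (II). If no path that d-connects X and Y relative to **Z** is into X, then $P(y\mid x,\mathbf z)=P_x(y\mid\mathbf z)$ wherever both sides are defined.

**Proof.** Put **T** = {X, Y} ∪ **Z**.

*Step 1: Prune.* A childless vertex outside **T** occurs only in its own factor, which sums to 1. Deleting the vertex and its factor changes neither (I) nor (II), and creates no d-connecting path. Repeating this, we may assume that every vertex outside **T** has an outgoing edge.

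Mark one outgoing edge at each vertex outside **T**. Since G is finite and acyclic, following marked edges from any vertex leads to a unique member of **T**, which we call its *outlet*. A member of **T** is its own outlet. Let H be G with the edges out of {X} ∪ **Z** erased. Every marked edge lies in H.

*Step 2: No path in H joins X and Y.* Suppose one does. Among the paths in H from a vertex with outlet X to a vertex with outlet Y, take a shortest, say from A to B. Its interior vertices have outlets in **Z**, since an interior vertex with outlet X or Y would give a shorter path. Extend it at both ends along marked edges, allowing A = X or B = Y:

$$\underbrace{X\leftarrow\cdots\leftarrow A}_{\text{outlet }X}\ -\ \underbrace{\cdots\cdots\cdots}_{\text{outlets in }\mathbf Z}\ -\ \underbrace{B\rightarrow\cdots\rightarrow Y}_{\text{outlet }Y}$$

The three stretches have different outlets, so no vertex repeats, and this is a path in H. The arrows shown leave no collider in the outer stretches. Hence every collider has its outlet, which is one of its descendants, in **Z**. Since no edge of H leaves a member of **Z**, no non-collider is in **Z**. Since no edge of H leaves X, the path is into X. It is therefore a d-connecting path into X, which the hypothesis forbids.

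*Step 3: Cancel.* Fix x and **z**, and call the variables outside {X} ∪ **Z** *free*. Let **C** be the connected component of Y in H, and **D** the set of remaining vertices. By Step 2, X is in **D**.

Every free parent of a vertex V is adjacent to V in H. So the free variables in $P(V\mid\pi_V)$ all lie in **C** if V does, and all lie in **D** otherwise. Thus (I) splits:

$$P(x,y,\mathbf z)=\Big[\sum_{\mathbf C\setminus\mathbf T}\ \prod_{V\in\mathbf C}P(V\mid\pi_V)\Big]\ \Big[\sum_{\mathbf D\setminus\mathbf T}\ \prod_{V\in\mathbf D}P(V\mid\pi_V)\Big]=f(y)\,c.$$

The second bracket c does not depend on y, because Y is free and lies in **C**. Formula (II) differs only by omitting the factor of X from the second bracket, so $P_x(y,\mathbf z)=f(y)\,c'$ with the same f and a constant c′. Dividing each expression by its sum over y gives

$$P(y\mid x,\mathbf z)=\frac{f(y)}{\sum_{y'}f(y')}=P_x(y\mid\mathbf z).$$

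Q.E.D.

**Proof of Theorem 2.** Repeat the argument with **T** = **X** ∪ **Y** ∪ **Z**, erasing the edges out of **X** ∪ **Z**. In Step 2, take a shortest path from a vertex with outlet in **X** to a vertex with outlet in **Y**. The extended path lies in H, and so do the marked routes from its colliders to **Z**. It is therefore d-connecting in G with the edges out of **X** erased, which is excluded. So no component of H meets both **X** and **Y**. In Step 3, let **C** be the union of the components that meet **Y**. All the omitted factors then belong to the second bracket. Q.E.D.

**Remark.** Suppose that no path at all d-connects X and Y relative to **Z**. Form H by erasing only the edges out of **Z**. Step 2, without the observation that the path is into X, again shows that X is in **D**. Step 3, with only **z** fixed and X counted as free, gives $P(x,y,\mathbf z)=f(y)\,c(x)$. Thus X and Y are independent given **Z**, which is the classical theorem on d-separation.
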